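# Optimal Testing for Distribution Shifts with Conditional Conformal E-Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, how quickly a distribution shift can be detected when the null distribution is known only through a finite reference set and false alarms are controlled conditionally on that set. Existing power guarantees in this setting cover shifts that move the mean conformal p-value by more than the width of a confidence band.

We construct one rank-based test whose delay has the optimal leading constant for every pair of distinct pre- and post-change distributions, with no regularity assumptions. The constant is an explicit function of the reference size, the confidence level and the change time. A lower bound over all valid tests matches it and locates the reference size below which detection is impossible. A variant of the test is optimal under marginal error control. In finite samples, we strengthen the known power-one and stopping-time guarantees for conditional conformal test martingales and extend them to the Kolmogorov–Smirnov distance.

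## 1. Introduction

A monitor for a deployed model seldom knows the distribution of normal inputs. It has a finite sample of them, and from this sample it must decide when a stream of new inputs has changed. This paper computes what the finiteness of that sample costs in detection time.

Let $D_0=(X_1^0,\dots,X_n^0)$ be i.i.d. reference scores from an unknown distribution $P$ on $\mathbb R$. A stream of independent scores $X_1,X_2,\dots$ arrives independently of $D_0$. We test

$$H_0:\quad X_t\sim P\ \text{ for all } t\ge1 \tag{1}$$

against a change to an unknown $Q\ne P$ after an unknown time $\nu\ge0$:

$$H_1:\quad X_t\sim P\ \text{ for } t\le\nu,\qquad X_t\sim Q\ \text{ for } t>\nu. \tag{2}$$

Write $\mathbb P_\infty$ and $\mathbb P_\nu$ for the two laws. A test is a stopping time $\tau$ of the filtration $\mathcal F_t=\sigma(D_0,X_1,\dots,X_t)$. We call it *$(\alpha,\delta)$-valid* if it has the reference-conditional guarantee of Shaer et al. (2026): for every $P$,

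$$\mathbb P_{D_0}\big(\mathbb P_\infty(\tau<\infty\mid D_0)\le\alpha\big)\ge1-\delta. \tag{3}$$

We call it *marginally valid* if $\mathbb P_\infty(\tau<\infty)\le\alpha$ for every $P$. Its expected delay, and the natural scale of that delay, are

$$\mathrm{Del}:=\mathbb E_\nu[(\tau-\nu)_+\mid\mathcal F_\nu],\qquad A:=\ln\frac{\nu+1}{\alpha}. \tag{4}$$

If $\mathrm{Del}$ is finite, the test has conditional power one. Some conditioning is necessary. When $P$ and $Q$ are equivalent, $\mathbb P_\nu$ is equivalent to the null law generated by $Q$, so every valid test has infinite unconditional expected delay.

Shaer et al. (2026) introduced conditional conformal test martingales (conditional CTMs), which satisfy (3). For $\nu=0$, their main power theorem gives power one and a bound on $\mathrm{Del}$, provided that the mean p-value leaves a confidence band. Liu, Prinster and Orabona (2026) extended the bound to unknown $\nu$ under the same condition. These results leave open which shifts can be detected under (3), and how fast.

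### Preview of Our Method and Key Contributions

We bet on the output of a classifier applied to the conformal p-value. The null mean $z$ of this output is unknown, but the reference set supplies an upper confidence bound for it. For each candidate change time, we bet that the outputs fall below $z$ before that time and above $z$ after it. We reject when every plausible $z$ has been discredited.

The resulting delay is governed by the mixtures $P_\lambda=(1-\lambda)P+\lambda Q$. For an immediate change it is, to first order,

$$\frac{\ln(1/\alpha)}{\mathrm{KL}(Q\|P_\lambda)},\qquad\text{where }\lambda\text{ solves }\ n\,\mathrm{KL}(P\|P_\lambda)=\ln(1/\delta).$$

Thus even a clean reference set leaves a contaminated null $P_\lambda$ that it cannot rule out, and this null determines the delay.

Our contributions are the following.

1. We construct an $(\alpha,\delta)$-valid test and a marginally valid variant. Both are valid for all $P$, including distributions with atoms (Theorem 3.2).
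2. We prove a finite-sample delay bound (Theorem 3.3). It implies the rates of Shaer et al. and Liu et al. for the standard confidence band, under a weaker condition and with a logarithm replaced by an iterated logarithm. It also covers shifts that preserve the mean (Corollary 3.5).
3. Our main result is the exact first-order optimal delay for every $P\ne Q$, under both notions of validity (Theorems 3.6 and 3.7). The lower bound applies even to tests designed with knowledge of $P$ and $Q$.

## 2. Background and Related Work

### 2.1 Testing by Betting with Test Martingales

We use two classical facts. Ville's inequality (Ville, 1939) states that a nonnegative martingale with initial expectation at most one reaches $1/\alpha$ with probability at most $\alpha$.

The second fact concerns a random walk whose i.i.d. increments have mean $\gamma>0$ and variance $\sigma^2$. By Wald's identity and the overshoot bound of Lorden (1970, Theorem 1), the first time it exceeds a level $x\ge0$ has expectation at most

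$$x/\gamma+\sigma^2/\gamma^2+1. \tag{5}$$

### 2.2 Conditional Conformal Test Martingales

Let $\hat F_0$ be the empirical CDF of $D_0$. A conditional CTM bets linearly on $\hat p_t=\hat F_0(X_t)$ and pays a penalty given by a confidence band. With the standard Dvoretzky–Kiefer–Wolfowitz (DKW) band, its signal strength is

$$\Delta_0=|\mu|-\epsilon_n,\qquad \mu=\mathbb E_Q[\hat p_t\mid D_0]-\tfrac12,\qquad \epsilon_n=\sqrt{\ln(2/\delta)/(2n)}.$$

When $\Delta_0>0$, Shaer et al. (2026, Theorem 3.3) for $\nu=0$, and Liu et al. (2026) for general $\nu$, obtain

$$\mathbb E_\nu[(\tau-\nu)_+\mid D_0]=O\!\left(\frac{A+\ln(1/\Delta_0)}{\Delta_0^2}\right). \tag{6}$$

Liu et al. also show that growth of order $\ln\nu$ is unavoidable. We borrow their weights over change times.

### 2.3 Additional Related Work

Under marginal validity, Kuang and Xia (2026) use the exact predictive law of fixed-reference ranks. They give high-probability delay bounds for prespecified features and prove a power ceiling at fixed $n$.

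Bhattacharyya and Ramdas (2026), also under marginal validity, attain the sharp delay $\ln\nu/\mathrm{KL}(Q\|P)$ as $\nu\to\infty$, for all pairs with finite positive divergence. That constant is the endpoint of our formula at which pre-change data are abundant, and we do not claim it as new. We find the optimal constant in the remaining regimes, where it is strictly larger, and we also treat the conditional requirement (3).

For finite alphabets, mixtures of $P$ and $Q$ govern the error exponents of classification from training sequences (Gutman, 1989; Haghifam et al., 2021; Li and Wang, 2024). Our marginal constant involves the same generalized Jensen–Shannon divergence. The curve of divergences to the mixtures is known as a divergence frontier (Djolonga et al., 2020).

Several of our tools are established:

- Minimizing evidence over candidate nulls appears in universal inference (Wasserman et al., 2020), in betting confidence sequences (Waudby-Smith and Ramdas, 2024), and in change detection (Saha and Ramdas, 2026).
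- Classifier log-likelihoods are used to compare distributions by Goodfellow et al. (2014) and Lhéritier and Cazals (2018).
- Geometric grids are a standard route to iterated logarithms, including for sequential Kolmogorov–Smirnov tests (Howard and Ramdas, 2022).
- Lemma 3.1 rests on the Feynman parameter identity. Tail bounds of this kind for Dirichlet sums are studied by Belomestny et al. (2023).
- Our lower bound uses the change-of-measure method of Lai (1998).

## 3. Proposed Method

We define the test, bound its delay in finite samples, and then establish its optimality. Proofs are given in Appendix A.

### 3.1 Forming the Test

**P-values.** To break ties, attach an independent uniform mark to every observation and regard it as part of the data. Order observations lexicographically by score and mark, writing $\prec$, and set

$$\hat p_t=n^{-1}\#\{i:X_i^0\prec X_t\}.$$

For continuous $P$ this is almost surely $\hat F_0(X_t)$. Given $D_0$, the p-values are independent. Denote their law by $w$ before the change and by $q$ after it. Let $u$ be uniform on $\{0,1/n,\dots,1\}$ and let $N=n+1$. We write $\rho(f)$ for the mean of $f$ under a law $\rho$.

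**Bets.** For $k\ge0$ let $\omega_k=1/\log_2(k+2)-1/\log_2(k+3)$. These weights sum to one, and

$$\ln(1/\omega_k)\le\ln(k+3)+2\ln\ln(k+3)+1. \tag{7}$$

The *dyadic cells of level* $\ell\ge1$ are $[0,2^{-\ell}]$ and the intervals $(i2^{-\ell},(i+1)2^{-\ell}]$ for $1\le i<2^\ell$. We use the following features $\psi:[0,1]\to(-1,1)$, whose weights $\pi_\psi$ sum to one:

- **(F1)** $\pm(p-\frac12)$, each with weight $1/4$;
- **(F2)** $\pm\frac12\mathbf 1_H$ for each cell $H$ of level $\ell$, each with weight $4^{-\ell}/8$;
- **(F3)** an enumeration $\psi_0,\psi_1,\dots$ of the continuous piecewise linear functions with rational knots and rational knot values in $(-1,1)$, where $\psi_i$ has weight $\omega_i/4$.

A *bet* is a pair $(\psi,j)$ with integer $j\ge0$. We denote it by the function $h=(1+2^{-j}\psi)/2$ and give it weight $\pi_h=\pi_\psi\omega_j$. Each $h$ is bounded away from $0$ and $1$.

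**Calibration.** Let $(W_0,\dots,W_n)$ be uniform on the probability simplex. Define the deterministic quantities

$$c_\psi=\min\Big\{c:\mathbb P\Big(\sum_iW_i\psi(i/n)>c\Big)\le\delta\pi_\psi\Big\},\qquad c_h=\frac{1+2^{-j}c_\psi}{2},$$

$$b_\psi=\ln\frac1{\delta\pi_\psi},\qquad R_h(z)=\prod_{i=0}^n\frac{1-h(i/n)}{1-z}.$$

**Lemma 3.1.** *For every $P$, the random probability vector $w$ is uniform on the simplex. For every bet $h$,*

$$\mathbb E_{D_0}[R_h(w(h))]=1\qquad\text{and}\qquad \ln(1-c_h)\ge u(\ln(1-h))-b_\psi/N.$$

**The test.** For a candidate null mean $z\in(0,1)$ and a candidate change time $k\ge0$, put

$$M_t^{h,k}(z)=\frac14\left(1+\prod_{s=1}^{t\wedge k}\frac{1-h(\hat p_s)}{1-z}\right)\left(1+\prod_{s=k+1}^{t}\frac{h(\hat p_s)}{z}\right), \tag{8}$$

with empty products equal to one. The evidence at time $t$ and the rejection time are

$$S_t=\sum_h\sum_{k=0}^{t-1}\pi_h\omega_k\inf_{0<z\le c_h}M_t^{h,k}(z),\qquad \tau=\inf\{t\ge1:S_t\ge1/\alpha\}. \tag{9}$$

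The p-values always refer to the fixed set $D_0$. In the term $k=\nu$, the first product extracts further information about the null without using any post-change observation.

The *marginal variant* makes two changes. It multiplies the first product in (8) by $R_h(z)$, and it takes the infimum in (9) over all $z\in(0,1)$. In effect it treats the reference set as $N$ extra pre-change p-values $0,1/n,\dots,1$.

**Theorem 3.2.** *The test (9) is $(\alpha,\delta)$-valid. The marginal variant is marginally valid at level $\alpha$.*

### 3.2 Power Analysis

Fix an alternative (2) and a bet $h$. Define

$$a_h=\ln\frac4{\alpha\pi_h\omega_\nu},\qquad L(z)=\sum_{s=1}^\nu\ln\frac{1-h(\hat p_s)}{1-z},\qquad \bar z=\max\{z\in(0,c_h]:L(z)\le a_h\}.$$

For the marginal variant, add $\ln R_h(z)$ to $L(z)$ and maximize over $(0,1)$. The maximum exists because $L$ is continuous and nondecreasing with $L(0)\le0<a_h$, and in the marginal case $L(z)\to\infty$ as $z\to1$. Thus $\bar z$ is the largest null mean that is still plausible when the change occurs. Finally, let

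$$g=q(\ln h),\qquad \sigma^2=\operatorname{Var}_q(\ln h),\qquad \gamma=g-\ln\bar z.$$

All these quantities are $\mathcal F_\nu$-measurable.

**Theorem 3.3.** *For either test and every bet $h$, the following holds on the event $\{\gamma>0\}$. With*

$$d_h=\sup_{0<z\le\bar z}\frac{a_h-L(z)_+}{g-\ln z}\le\frac{a_h}{\gamma},$$

*the test has conditional power one and*

$$\mathrm{Del}\le\Big(\sqrt{d_h+1}+\frac\sigma\gamma\Big)^2+1\le\frac{2a_h}\gamma+\frac{2\sigma^2}{\gamma^2}+3. \tag{10}$$

The first bound has coefficient one on $d_h$, which will give the sharp constant. The second gives explicit rates. In the rest of this subsection we consider the test (9). Write $\mathrm{LL}(x)=\ln\ln(32/x)$, which is at least one for $0<x\le2$. For $\nu\ge1$, let $\hat w$ be the empirical law of $\hat p_1,\dots,\hat p_\nu$.

**Lemma 3.4.** *Let $\rho\in\{u,\hat w\}$, and let $\psi$ be a feature with $\beta:=q(\psi)-\rho(\psi)>0$. Put*

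$$I=\frac{\beta^2}{q(\psi^2)+\rho(\psi^2)+\beta},\qquad B=A+\ln(1/\pi_\psi)+\mathrm{LL}(I).$$

*For a universal constant $C_0$, we have $\mathrm{Del}\le C_0B/I$ if $\rho=u$ and $NI\ge16b_\psi$. The same bound holds if $\rho=\hat w$ and $\nu I\ge C_0B$.*

**Corollary 3.5.** *There is a universal constant $C$ such that*

$$\mathrm{Del}\le C\,\frac{A+\mathrm{LL}(\Delta)}{\Delta^2}$$

*whenever $\Delta>0$ is one of the following:*

1. *$\Delta=|\mu|-\sqrt{\ln(4/\delta)/(6n)}$;*
2. *$\Delta=\|F_Q-\hat F_0\|_\infty$, where $F_Q$ is the CDF of $Q$, provided that $n\Delta^2\ge C\ln(2/\delta)$;*
3. *$\Delta=|q(p)-\hat w(p)|$, the difference of mean p-values, provided that $\nu\Delta^2\ge C(A+\mathrm{LL}(\Delta))$.*

**Remark.** The radius in part 1 is at most $\sqrt{2/3}\,\epsilon_n$. Hence $\Delta_0>0$ implies $\Delta\ge\max\{\Delta_0,|\mu|/6\}$. Part 1 therefore implies (6), and unlike (6) it stays bounded as $\Delta_0\downarrow0$. Part 2 does not require the mean to move. Part 3 places no condition on $n$ or $\delta$, so a late shift can be detected even when it lies inside the DKW band.

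### 3.3 The Optimal Detection Delay

Fix any $P\ne Q$, and for $0<\lambda<1$ put

$$K_0(\lambda)=\mathrm{KL}(P\|P_\lambda),\qquad K_1(\lambda)=\mathrm{KL}(Q\|P_\lambda).$$

For $r\in(0,\infty]$ and $\kappa\in[0,\infty)$ define

$$T(r,\kappa)=\sup\left\{\frac{1-\kappa K_0(\lambda)}{K_1(\lambda)}:\ 0<\lambda<1,\ K_0(\lambda)<r\right\}. \tag{11}$$

If $r=0$ or $\kappa=\infty$, set $T(r,\kappa)=1/\mathrm{KL}(Q\|P)$, with $1/\infty=0$.

We consider any sequence of problems $(n,\nu,\alpha,\delta)$ along which

$$n\to\infty,\qquad A\to\infty,\qquad \frac{\ln(1/\delta)}n\to r\in[0,\infty],\qquad \frac\nu A\to\kappa\in[0,\infty]. \tag{12}$$

Here $r$ measures the scarcity of reference data, and $\kappa$ measures the supply of pre-change stream data. In the marginal setting we take instead $r=\infty$ and $\kappa=\lim(n+\nu)/A$.

**Theorem 3.6 (Upper bound).** *For either test and every $\theta>T(r,\kappa)$,*

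$$\mathbb P_\nu(\mathrm{Del}\le\theta A)\to1.$$

**Theorem 3.7 (Lower bound).** *Let $\tau'$ be any sequence of $(\alpha,\delta)$-valid tests, possibly designed with knowledge of $P$, $Q$ and $\nu$. Let $0<\theta<T(r,\kappa)$.*

1. *If $\kappa<\infty$, then $\mathbb P_\nu(\tau'\le\nu+\theta A)\le\delta+o(1)$.*
2. *If $\kappa=\infty$, then $\frac1{\nu+1}\sum_{k=\nu}^{2\nu}\mathbb P_k(\tau'\le k+\theta A)\le\alpha+\delta+o(1)$.*
3. *If $\mathrm{KL}(P\|Q)<r$ and $\kappa\,\mathrm{KL}(P\|Q)<1$, then $\mathbb P_\nu(\tau'<\infty)\to0$.*

*For marginally valid tests, the same statements hold with the marginal values of $r$ and $\kappa$, and without the term $\delta$.*

The average in part 2 is needed because a test tuned to a single change time need not pay for $\ln\nu$. Over the range of the average, the scale $A$ varies by at most $\ln2$.

The theorems have two further consequences, verified in Appendix A.6. First, $T(r,\kappa)$ is finite if $r<\mathrm{KL}(P\|Q)$, or if $\kappa>1/\mathrm{KL}(P\|Q)$. Together with part 3, this gives a sharp transition at

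$$\mathrm{KL}(P\|Q)=\min\{r,1/\kappa\}.$$

Above it, our test has conditional power one with probability tending to one. Below it, the power of every valid test tends to zero.

Second, $T(r,\kappa)>1/\mathrm{KL}(Q\|P)$ whenever $r>0$ and $\kappa<\infty$. The constant for a known null is therefore attainable exactly when $r=0$ or $\kappa=\infty$.

### 3.4 Practical Consideration: Truncating the Mixture

Deleting terms from (9) preserves validity, and it preserves Theorem 3.3 for the remaining bets. The proof of Theorem 3.6 uses a single fixed feature of type (F3) with $j=0$. That theorem therefore still holds if we keep only the first $n$ such bets.

After this truncation, $S_t$ has $nt$ terms. Since $\ln M_t^{h,k}(z)$ is convex in $z$, each term is a one-dimensional convex minimization based on running sums of $\ln h$ and $\ln(1-h)$.

## 4. Examples

Both examples take $\nu=0$, $r>0$ and a continuous $P$. In this regime $\epsilon_n\to\sqrt{r/2}$.

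**Rare outliers.** Let $Q=(1-\varepsilon)P+\varepsilon Q'$, where $Q'$ is singular with respect to $P$. Then $K_0(\lambda)=-\ln(1-\lambda\varepsilon)$ and $K_1(\lambda)=\mathrm{kl}(\varepsilon,\lambda\varepsilon)$, where $\mathrm{kl}$ is the Bernoulli divergence. Hence

$$T(r,0)=\frac1{\mathrm{kl}(\varepsilon,1-e^{-r})}\qquad\text{for } r<\ln\frac1{1-\varepsilon}.$$

The limit of $|\mu|$ is at most $\varepsilon/2$, so the condition $\Delta_0>0$ requires $r\le\varepsilon^2/2$. For small $\varepsilon$, the required reference size falls from at least $2\varepsilon^{-2}\ln(1/\delta)$ to about $\varepsilon^{-1}\ln(1/\delta)$, which is optimal.

**A change of scale.** Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,s^2)$ with $s\ne1$. By symmetry $\mu\to0$, so (6) does not apply for any $r>0$. Our test detects the change when $r<\ln s+(s^{-2}-1)/2$, and no valid test does so when the inequality is reversed.

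## 5. Discussion

Formula (11) describes how a reference set and a pre-change stream combine to limit detection. The reference set restricts which mixtures of $P$ and $Q$ remain plausible nulls, and the stream accumulates evidence against those that remain. Since $P$ and $Q$ are arbitrary, the results extend to any standard Borel space through an injective measurable score.

The optimality is first-order and holds for each fixed pair $(P,Q)$. A feature that approximates the optimal classifier may have very small weight, so convergence can be slow. Our finite-sample comparisons concern rates and detectability conditions, and we have not evaluated the test empirically. Second-order terms, uniform results over smoothness classes, and gradual drift remain open.

## Appendix A. Proofs

Let $F$ be the CDF of $P$. For an observation $X$ with mark $V$, put

$$U=F(X-)+V\big(F(X)-F(X-)\big).$$

This variable is uniform when $X\sim P$, and it is nondecreasing in the order $\prec$. The transformed reference points $U_1^0,\dots,U_n^0$ are therefore i.i.d. uniform, and almost surely none equals a transformed stream point $U_t$. If $\hat G$ denotes their empirical CDF, then

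$$\hat p_t=\hat G(U_t)\quad\text{almost surely}. \tag{13}$$

### A.1 Proof of Lemma 3.1

By (13), the entries of $w$ are the spacings of $n$ independent uniforms, so $w$ is uniform on the simplex.

For positive $v_0,\dots,v_n$, integrate $e^{-\sum_iv_iy_i}$ over the positive orthant. Substitute $y=sW$ and use that the simplex has coordinate volume $1/(N-1)!$. This gives

$$\prod_iv_i^{-1}=\frac1{(N-1)!}\,\mathbb E\int_0^\infty s^{N-1}e^{-s\sum_iv_iW_i}\,ds=\mathbb E\Big[\Big(\sum_iv_iW_i\Big)^{-N}\Big].$$

Taking $v_i=1-h(i/n)$ yields $\mathbb E R_h(w(h))=1$.

The function $R_h$ increases from $R_h(0)<1$ to infinity. Let $z_*$ solve $R_h(z_*)=e^{b_\psi}$. Markov's inequality gives $\mathbb P(w(h)>z_*)\le\delta\pi_\psi$. Since $h$ is an increasing affine image of $\psi$, the number $c_h$ is the smallest threshold with this property. Thus $R_h(c_h)\le e^{b_\psi}$, and taking logarithms proves the last claim. ∎

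### A.2 Proof of Theorem 3.2

Under $H_0$ and given $D_0$, each factor in the two products of (8) has conditional mean one when $z=w(h)$. Only the first bracket changes up to time $k$, and only the second changes afterwards. Hence

$$\bar M_t=\sum_h\sum_{k\ge0}\pi_h\omega_kM_t^{h,k}(w(h))$$

is a nonnegative martingale with $\bar M_0=1$.

By Lemma 3.1 and a union bound, with probability at least $1-\delta$ we have $w(\psi)\le c_\psi$ for all features. On this event $w(h)\le c_h$ for all bets, so $S_t\le\bar M_t$ for all $t$. Ville's inequality, applied conditionally on $D_0$, gives (3).

For the marginal variant, $S_t\le\bar M_t$ holds always. The process $\bar M_t$ is again a nonnegative martingale, and $\mathbb E\bar M_0=1$ by Lemma 3.1. Apply Ville's inequality unconditionally. ∎

### A.3 Proof of Theorem 3.3

Condition on $\mathcal F_\nu$. For $z\le\bar z$ we have $g-\ln z\ge\gamma$, which gives $d_h\le a_h/\gamma$. Also $d_h>0$, since $L(z)_+<a_h$ for small $z$. Put

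$$m=\lceil d_h\rceil,\qquad \xi_d=\sum_{s=\nu+1}^{\nu+d}\big(\ln h(\hat p_s)-g\big),\qquad d^*=\inf\{d\ge m:\xi_d+(d-m)\gamma\ge0\}.$$

The time $d^*$ is almost surely finite because $\gamma>0$. Consider $t=\nu+d^*$.

If $z>\bar z$ lies in the range of the infimum, then $4M_t^{h,\nu}(z)\ge e^{L(z)}\ge e^{a_h}$. If $z\le\bar z$, then

$$\begin{aligned}\ln\big(4M_t^{h,\nu}(z)\big)&\ge L(z)_++\xi_{d^*}+d^*(g-\ln z)\\&\ge\big[L(z)_++m(g-\ln z)\big]+\big[\xi_{d^*}+(d^*-m)\gamma\big]\ \ge\ a_h.\end{aligned}$$

Therefore $S_t\ge\pi_h\omega_\nu e^{a_h}/4=1/\alpha$, and so $(\tau-\nu)_+\le d^*$.

Given $\xi_m$, the time $d^*-m$ is at most the first passage time over the level $(-\xi_m)_+$ of a random walk with drift $\gamma$ and increment variance $\sigma^2$. Since $\mathbb E(-\xi_m)_+\le\sigma\sqrt m$, the bound (5) gives

$$\mathbb E d^*\le m+\frac{\sigma\sqrt m}\gamma+\frac{\sigma^2}{\gamma^2}+1\le\Big(\sqrt{d_h+1}+\frac\sigma\gamma\Big)^2+1.$$

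The second inequality in (10) follows from $(x+y)^2\le2x^2+2y^2$. ∎

### A.4 Proof of Lemma 3.4

We use the elementary inequalities

$$\ln(1+x)\ge x-x^2,\qquad \ln^2(1+x)\le2x^2\qquad(|x|\le\tfrac12). \tag{14}$$

Let $v=q(\psi^2)+\rho(\psi^2)+\beta$, so that $I=\beta^2/v\le\beta\le2$. Choose $\eta=2^{-j}$ in $(\beta/(4v),\beta/(2v)]$ and take $h=(1+\eta\psi)/2$. Then $\eta\le1/2$ and $2^j\le8/I$. By (7), $a_h\le C_1B$ for a universal constant $C_1$.

We claim that

$$\ln(1-\bar z)\ge\rho(\ln(1-h))-I/16.$$

For $\rho=u$, this follows from $\bar z\le c_h$, Lemma 3.1 and $NI\ge16b_\psi$. For $\rho=\hat w$, it follows from $L(\bar z)\le a_h$ and $\nu I\ge16a_h$, which holds if $C_0\ge16C_1$.

Since $\bar z(1-\bar z)\le1/4$, we have $-\ln\bar z\ge\ln4+\ln(1-\bar z)$. Thus

$$\gamma\ge q(\ln(1+\eta\psi))+\rho(\ln(1-\eta\psi))-\frac I{16}\ge\eta\beta-\eta^2v-\frac I{16}\ge\frac{\eta\beta}2-\frac I{16}\ge\frac I{16}.$$

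Moreover, $\sigma^2\le q(\ln^2(1+\eta\psi))\le2\eta^2v\le I/2$. Substituting into (10) and using $I\le2$ gives $\mathrm{Del}\le(32a_h+262)/I$. Since $B\ge1$, this is at most $C_0B/I$ for a suitable $C_0$. ∎

### A.5 Proof of Corollary 3.5

**Part 1.** Let $\psi=\operatorname{sign}(\mu)(p-\frac12)$ and $\epsilon'=\sqrt{\ln(4/\delta)/(6n)}$. By (13), $w(p)=n^{-1}\sum_i(1-U_i^0)$. A centered uniform variable has moment generating function $\sinh(s/2)/(s/2)\le e^{s^2/24}$. Chernoff's bound therefore gives

$$\mathbb P(w(\psi)>\epsilon')\le e^{-6n\epsilon'^2}=\delta/4,$$

so $c_\psi\le\epsilon'$.

As $\Delta\le1/2$, we can choose $\eta=2^{-j}\in(\Delta,2\Delta]$ with $j\ge0$. For $h=(1+\eta\psi)/2$, the inequalities (14) give

$$\gamma\ge q(\ln(1+\eta\psi))-\ln(1+\eta\epsilon')\ge\eta\Delta-\eta^2/4\ge\Delta^2/2,\qquad \sigma^2\le2\Delta^2.$$

By (10), $\mathrm{Del}\le(4a_h+16)/\Delta^2+3$. Finally, $a_h=O(A+\mathrm{LL}(\Delta))$ by (7).

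**Part 2.** Let $J=\lceil\log_2(8/\Delta)\rceil$, so that $\Delta/16<2^{-J}\le\Delta/8$. For $C$ large enough, the hypothesis gives $1/N\le\Delta/16$. Every cell $H$ of level $\ell\le J$ then satisfies

$$u(H)\le2^{-\ell}+1/N\le2^{1-\ell}.$$

For $x\in\mathbb R$ and $i=n\hat F_0(x)$, we have

$$q([0,i/n))\le F_Q(x)\le q([0,i/n]).$$

The $u$-measures of these two intervals are within $1/N$ of $i/n$. Hence $q$ and $u$ differ by at least $\Delta-1/N$ on some initial segment of $[0,1]$.

Round this segment to a union of level-$J$ cells, outwards if $q$ is the larger and inwards otherwise. The resulting initial segment $E$ satisfies

$$|q(E)-u(E)|\ge\Delta-1/N-2^{1-J}\ge11\Delta/16.$$

In particular, $E$ is neither empty nor all of $[0,1]$. By binary expansion, it is a disjoint union of at most one cell from each level $1,\dots,J$. Since $\sum_\ell1/(4\ell^2)<11/16$, some cell $H$ of some level $\ell\le J$ has

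$$\chi:=|q(H)-u(H)|\ge\Delta/(4\ell^2).$$

Apply Lemma 3.4 with $\rho=u$ and $\psi=\pm\frac12\mathbf 1_H$, signed so that $\beta=\chi/2$. Using $q(H)\le u(H)+\chi$ and $\Delta\le16\cdot2^{-\ell}$, we get

$$\frac1I\le\frac{2u(H)}{\chi^2}+\frac3\chi\le\frac{256\,\ell^42^{-\ell}}{\Delta^2}.$$

Also $\ln(1/\pi_\psi)\le4\ell$, and $\ell^52^{-\ell}$ is bounded. It follows that

$$\frac{b_\psi}I=O\Big(\frac{\ln(2/\delta)}{\Delta^2}\Big),\qquad \frac BI=O\Big(\frac{A+\mathrm{LL}(\Delta)}{\Delta^2}\Big),$$

with universal constants. The first estimate verifies the condition of the lemma for large $C$, and the second gives the bound.

**Part 3.** Apply Lemma 3.4 with $\rho=\hat w$ and $\psi=\pm(p-\frac12)$. Here $\beta=\Delta$, $\pi_\psi=1/4$ and $I\ge2\Delta^2/3$, so $B/I=O((A+\mathrm{LL}(\Delta))/\Delta^2)$. This gives both the condition and the bound. ∎

### A.6 Proof of Theorem 3.6

**Properties of the divergences.** The function $K_0$ is convex and positive on $(0,1)$, and $K_0(\lambda)\le-\ln(1-\lambda)$. It is therefore continuous and strictly increasing, with limit $0$ at $\lambda=0$. By convexity and lower semicontinuity, its limit at $\lambda=1$ is $\mathrm{KL}(P\|Q)$. Symmetrically, $K_1$ decreases continuously from $\mathrm{KL}(Q\|P)$ to $0$.

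These properties give the two consequences stated after Theorem 3.7. Under either finiteness condition, values of $\lambda$ near $1$ are excluded from (11) or have a negative numerator, so $T<\infty$.

For the strict inequality, let $r>0$ and $\kappa<\infty$. Small $\lambda$ shows that $T>0$, which suffices if $\mathrm{KL}(Q\|P)=\infty$. Otherwise $Q\ll P$, and monotone convergence gives $K_0(\lambda)/\lambda\to\mathbb E_P[1-dQ/dP]=0$ as $\lambda\downarrow0$. Since $K_1(\lambda)\le(1-\lambda)\mathrm{KL}(Q\|P)$, the ratio in (11) exceeds $1/\mathrm{KL}(Q\|P)$ for small $\lambda$.

**Lemma A.1.** *For every $\lambda\in(0,1)$ and $\varepsilon>0$, there is a bet $h$ of type (F3) with $j=0$ such that*

$$\begin{aligned}f_0&:=\mathbb E_P\ln(1-h(U))\ge\ln(1-\lambda)+K_0(\lambda)-\varepsilon,\\ f_1&:=\mathbb E_Q\ln h(U)\ge\ln\lambda+K_1(\lambda)-\varepsilon.\end{aligned}$$

*Proof.* Let $h^*=\lambda\,dQ/dP_\lambda$, so that $1-h^*=(1-\lambda)\,dP/dP_\lambda$. The variable $h^*(X)$ attains both bounds with $\varepsilon=0$. We first show that it is a function of $U$.

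Let $Z$ be the countable set consisting of $0$, $1$ and the values that $F$ takes on its intervals of constancy. We always have $F^{-1}(U)\le X$, where $F^{-1}(y)=\inf\{x:F(x)\ge y\}$. Strict inequality forces $F=U$ on an interval to the left of $X$. Thus $X=F^{-1}(U)$ on $\{U\notin Z\}$. The event $\{U\in Z\}$ is null under $P$, so $h^*(X)=1$ on it, $P_\lambda$-almost surely. Hence $h^*(X)=\tilde h(U)$ almost surely under both $P$ and $Q$, for a measurable $\tilde h:[0,1]\to[0,1]$.

Replace $\tilde h$ by $(1-2s)\tilde h+s$ for a small $s>0$. This lowers each expectation by at most $-\ln(1-2s)$. Approximate the result by a continuous function with values in $[s,1-s]$, in $L^1$ of the sum of the two laws of $U$. Then approximate that function uniformly by a bet of type (F3). The logarithm is Lipschitz on $[s/2,1]$, so the total loss can be made smaller than $\varepsilon$. ∎

**Limits for a fixed bet.** Fix $h$ as in Lemma A.1. By (13), $|\hat p_t-U_t|\le\|\hat G-\mathrm{id}\|_\infty$, which tends to zero in probability. The functions $\ln h$ and $\ln(1-h)$ are bounded and uniformly continuous. Therefore $\sigma=O(1)$, and in probability

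$$g\to f_1,\qquad w(\ln(1-h))\to f_0,\qquad u(\ln(1-h))\to f_0.$$

Given $D_0$, the sum defining $L$ fluctuates by $O_{\mathbb P}(\sqrt\nu)$, and $\sqrt\nu=o(\nu+A)$. Hence

$$L(z)=\nu\big(f_0-\ln(1-z)\big)+o_{\mathbb P}(\nu+A), \tag{15}$$

with a remainder that does not depend on $z$. For the marginal variant, (15) holds with $N+\nu$ in place of $\nu$, and the argument below is otherwise unchanged.

By (7), $a_h\le(1+o(1))A$. If $r<\infty$, Lemma 3.1 also gives

$$\liminf\ln(1-c_h)\ge\ln(1-\lambda)+K_0(\lambda)-r-\varepsilon. \tag{16}$$

Fix $\theta'$ with $T(r,\kappa)<\theta'<\theta$. By the first bound in (10), it suffices to find a fixed bet for which, with probability tending to one, $\gamma$ exceeds a positive constant and $d_h\le\theta'A$.

**Case 1: $r=0$ or $\kappa=\infty$.** Choose $\lambda$ so small that $\theta'K_1(\lambda)>1$. Choose $\varepsilon<K_0(\lambda)$ with $\theta'(K_1(\lambda)-2\varepsilon)>1$, and take $h$ from Lemma A.1.

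If $r=0$, then (16) gives $c_h\le\lambda$ eventually. If $\kappa=\infty$, then (15) gives $L(\lambda)>a_h$ with probability tending to one. In either case, with probability tending to one, $\bar z\le\lambda$ and hence

$$\gamma\ge K_1(\lambda)-2\varepsilon,\qquad d_h\le a_h/\gamma\le\theta'A.$$

**Case 2: $r>0$ and $\kappa<\infty$.** Put

$$\lambda^*=\frac{\theta'}{\theta'+\kappa},\qquad \lambda_r=\sup\{x\in(0,1):K_0(x)<r\},\qquad \lambda=\min\{\lambda^*,\lambda_r\}.$$

Then $0<\lambda<1$. Indeed, $\lambda=1$ would force $\kappa=0$ and $\lambda_r=1$, and hence $T=\infty$. By (11) and continuity, $\kappa K_0(\lambda)+\theta'K_1(\lambda)>1$. Define

$$\Phi(z)=\kappa\Big(K_0(\lambda)+\ln\frac{1-\lambda}{1-z}\Big)+\theta'\Big(K_1(\lambda)+\ln\frac\lambda z\Big).$$

We have $\Phi(\lambda)>1$ and $\Phi'(z)=\kappa/(1-z)-\theta'/z$. Thus $\Phi$ decreases up to $\lambda^*$ and increases afterwards.

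We claim that there are $z_0<1$ and $\zeta>0$, independent of $\varepsilon$, with two properties. First, $\Phi\ge1+3\zeta$ on $(0,z_0]$. Second, for every sufficiently small $\varepsilon$, the bet from Lemma A.1 satisfies $\bar z\le z_0$ with probability tending to one.

- Suppose $\lambda=\lambda^*$. Then $\kappa>0$ and $\Phi\ge\Phi(\lambda)$ everywhere. Choose $z_0$ so close to $1$ that the first term of $\Phi(z_0)$ exceeds $3$. If $\kappa\varepsilon<1$, then (15) gives $L(z_0)>a_h$ with probability tending to one.
- Suppose $\lambda=\lambda_r<\lambda^*$. Then $K_0(\lambda)=r$. Choose $z_0\in(\lambda,\lambda^*)$ with $\Phi(z_0)>1$, so that $\Phi\ge\Phi(z_0)$ on $(0,z_0]$. For small $\varepsilon$, (16) gives $c_h\le z_0$ eventually.

This proves the claim. Now also require $(\kappa+\theta')\varepsilon<\zeta$. By (15) and Lemma A.1, uniformly over $z\le z_0$,

$$L(z)+\theta'A(g-\ln z)\ge A\big(\Phi(z)-(\kappa+\theta')\varepsilon-o_{\mathbb P}(1)\big).$$

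Therefore, with probability tending to one,

$$L(z)+\theta'A(g-\ln z)\ge a_h+\zeta A\qquad\text{for all }0<z\le\bar z. \tag{17}$$

Taking $z=\bar z$ and using $L(\bar z)\le a_h$ gives $\gamma\ge\zeta/\theta'$. Rearranging (17) and using $L\le L_+$ then gives $d_h\le\theta'A$. ∎

### A.7 Proof of Theorem 3.7

For probability measures $\mathbb Q\ll\mathbb Q'$, an event $E$ and $s\in\mathbb R$,

$$\mathbb Q(E)\le e^s\,\mathbb Q'(E)+\mathbb Q\Big(\ln\frac{d\mathbb Q}{d\mathbb Q'}>s\Big). \tag{18}$$

The marks have the same law under all hypotheses and do not affect likelihood ratios.

For a distribution $P'$, let $\mathcal B(P')$ be the set of reference samples for which $\tau'$ stops with probability greater than $\alpha$ on an i.i.d. $P'$ stream. Validity at $P'$ means that $(P')^n(\mathcal B(P'))\le\delta$. If $\mathrm{KL}(P\|P')<r$, choose $x$ strictly between these two numbers and apply (18) with $s=nx$. The law of large numbers gives

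$$P^n(\mathcal B(P'))\le e^{nx}\delta+o(1)\to0. \tag{19}$$

Put $d=\lfloor\theta A\rfloor$. If $\kappa<\infty$, then $\ln(\nu+1)=O(\ln A)$, so $\ln(1/\alpha)=(1-o(1))A$.

**Part 1.** If $r>0$, use (11) to choose $P'=P_\lambda$ with $K_0(\lambda)<r$ and $\kappa K_0(\lambda)+\theta K_1(\lambda)<1$. If $r=0$, choose $P'=P$. In both cases $P^n(\mathcal B(P'))\le\delta+o(1)$, and for some $\varepsilon>0$,

$$\kappa\,\mathrm{KL}(P\|P')+\theta\,\mathrm{KL}(Q\|P')<1-\varepsilon. \tag{20}$$

The log-likelihood ratio of the first $\nu+d$ stream observations, against an i.i.d. $P'$ stream, is

$$\Lambda=\sum_{t\le\nu}\ln\frac{dP}{dP'}(X_t)+\sum_{t=\nu+1}^{\nu+d}\ln\frac{dQ}{dP'}(X_t).$$

The summands are integrable, so $\Lambda/A$ converges in probability to the left side of (20). For $D_0\notin\mathcal B(P')$, inequality (18) gives

$$\mathbb P_\nu(\tau'\le\nu+d\mid D_0)\le\alpha e^{(1-\varepsilon)A}+\mathbb P_\nu\big(\Lambda>(1-\varepsilon)A\big).$$

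The right side does not depend on $D_0$ and tends to zero. Integrating over $D_0$ proves part 1.

**Part 2.** Choose $\varepsilon>0$ with $\theta\,\mathrm{KL}(Q\|P)<1-\varepsilon$, and fix $D_0\notin\mathcal B(P)$. For every $k$ we have $\mathbb P_k(\tau'\le k\mid D_0)\le\alpha$. By (18) and the law of large numbers,

$$\mathbb P_k(k<\tau'\le k+d\mid D_0)\le e^{(1-\varepsilon)A}\,\mathbb P_\infty(k<\tau'\le k+d\mid D_0)+o(1),$$

uniformly in $k$ and $D_0$.

Each value of $\tau'$ lies in at most $d$ of the intervals $(k,k+d]$. The null probabilities on the right therefore sum to at most $d\alpha$. Averaging over $k=\nu,\dots,2\nu$ bounds the right side by

$$\frac{d\alpha\,e^{(1-\varepsilon)A}}{\nu+1}+o(1)=de^{-\varepsilon A}+o(1)\to0.$$

Integrating over $D_0$ and using $P^n(\mathcal B(P))\le\delta$ proves part 2.

**Part 3.** Take $P'=Q$, as in the power ceiling of Kuang and Xia (2026). By (19), $P^n(\mathcal B(Q))\to0$. The log-likelihood ratio of the entire infinite stream is $\sum_{t\le\nu}\ln(dP/dQ)(X_t)$. Divided by $A$, it converges in probability to $\kappa\,\mathrm{KL}(P\|Q)$, which is below $1-\varepsilon$ for some $\varepsilon>0$. For $D_0\notin\mathcal B(Q)$, apply (18) to $\{\tau'<\infty\}$ with $s=(1-\varepsilon)A$. The resulting bound tends to zero, as in part 1.

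**Marginally valid tests.** Apply (18) to the joint law of $D_0$ and the stream. Under every i.i.d. null, the rejection event now has probability at most $\alpha$, so no exceptional set is needed.

In parts 1 and 3, the log-likelihood ratio acquires $n$ further terms $\ln(dP/dP')(X_i^0)$. Its limit is the same as above, with $\kappa=\lim(n+\nu)/A$. In part 2 the likelihood ratio is unchanged, and the same summation applies to the unconditional probabilities. ∎
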